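# Collisions in a Ball: The Limits of Uniformity Testing in the LOCAL Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed uniformity testing, a network of $k$ nodes holds samples from an unknown distribution on $\{1,\dots,n\}$. All nodes should accept if the distribution is uniform, and some node should reject if it is $\epsilon$-far from uniform. Fischer, Meir and Oshman gave a tester for the LOCAL model, but the known lower bounds for this decision rule require the nodes to see disjoint sets of samples.

We prove lower bounds on every network, for $\epsilon$ below a small absolute constant. An $r$-round tester can exist only if, under the uniform distribution, the largest number of collisions in a ball of radius $r$ has expectation $\Omega(1/\epsilon^2)$. Conversely, $O(1/\epsilon^4)$ disjoint collisions suffice when the nodes know the network. For fixed $\epsilon$ and error $p\le 1/3$, the $n$-node path with one sample per node has round complexity $n^{1/2-\Theta(\epsilon^2/\log(1/p))}$. For $\epsilon\le c/\log^2k$, some ball of radius $O(r\log k)$ must hold $\Omega(\sqrt n/(\epsilon^2\log^3k))$ samples.

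The lower bounds hold for all non-signaling algorithms, including quantum ones. For this class, some enlargement of the radius in the last bound is necessary: we construct polynomial-size networks, with some sample-free nodes, on which a non-signaling tester needs only $O_\delta((\sqrt n/\epsilon)^{1+\delta})$ samples per ball.

## 1 INTRODUCTION

Consider a sensor network that must detect a change in the distribution of its readings. Each node gathers the readings taken within distance $r$, and then decides whether to sound an alarm. One alarm is enough for the network to reject. How much must a node be able to see for such a system to work?

Fischer, Meir and Oshman [9] studied this question for uniformity testing, where a centralized tester needs $\Theta(\sqrt n/\epsilon^2)$ samples [17]. Their LOCAL tester splits the samples into disjoint groups, and a group rejects when it finds a collision in each of several batches. For constant $\epsilon$ this saves a small power of $k$, and the saving vanishes as $\epsilon\to0$. They remark that in this limit some node must collect as many samples as a centralized tester.

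A LOCAL algorithm need not use disjoint groups, however. Nodes with overlapping views can coordinate, for instance by trying to make their false alarms coincide. The rejection probabilities of the individual nodes then no longer determine that of the network. We ask how much this freedom can improve on [9].

*Collisions are necessary.* A *collision* is a pair of equal samples. Draw all samples from the uniform distribution. Let $\mathsf C$ be the expectation of the largest number of collisions inside a ball of radius $r$, and define $\mathsf M$ in the same way using pairwise disjoint collisions. Throughout, $\epsilon_0:=1/480$, and testers have error at most $1/3$ unless stated otherwise.

Our lower bounds apply to *non-signaling* testers (Section 2). These may use identifiers, knowledge of the network, shared randomness and entanglement.

**Theorem 1.1.** *Let $\epsilon\le\epsilon_0$. If a network has an $r$-round non-signaling $\epsilon$-uniformity tester, then $\mathsf C=\Omega(1/\epsilon^2)$.*

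The constant is independent of $n$, $k$, $r$ and the topology. There is a converse at the same radius.

**Theorem 1.2.** *There is an absolute constant $C$ such that if $\mathsf M\ge C/\epsilon^4$, then there is a classical $r$-round $\epsilon$-uniformity tester. It uses private coins, and the nodes must know the network.*

We have $\mathsf M\le\mathsf C\le2\mathsf M^2+5\mathsf M$ (Lemma 2.1). So, along any sequence of networks, domains and radii, *uniformity is eventually testable for every fixed $\epsilon$ if and only if $\mathsf C\to\infty$*. The power of $\epsilon$ cannot be improved in either theorem (Section 5.2).

*The cost of amplification.* Let $b$ be the largest number of samples in a ball of radius $r$. The next bound includes the dependence on the error probability.

**Theorem 1.3.** *Fix $a\ge1$. Let $n$ be sufficiently large, $k\le n^a$, $n^{-1/10}\le\epsilon\le\epsilon_0$ and $1/n\le p\le1/3$. Put $q:=\ln(1/p)/\epsilon^2$. On any $k$-node network, a non-signaling $\epsilon$-uniformity tester with error $p$ has*
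$$b=\Omega_a\!\left(\sqrt{qn}\cdot k^{-O_a(1/q)}\right).$$

The tester of [9, Sections 3.2.1 and 6] uses $O(q)$ batches per group. For fixed $\epsilon$ and $p$, on a connected network of $k=n$ nodes with one sample each, it takes $n^{1/2-\Omega(1/q)}$ rounds. On the path $b\le2r+1$, so the round complexity there is
$$n^{1/2-\Theta(\epsilon^2/\log(1/p))}.$$
Only the constant in the exponent's correction term can be improved.

*Small distances.* The next result confirms the remark of [9] on every network, up to logarithmic factors in the radius and in the number of samples.

**Theorem 1.4.** *There is an absolute constant $c>0$ such that the following holds for $\epsilon\le c/\log^2k$. If a network has an $r$-round non-signaling $\epsilon$-uniformity tester, then some ball of radius $O(r\log k)$ holds $\Omega(\sqrt n/(\epsilon^2\log^3k))$ samples.*

*A network where overlap helps.* One might expect Theorem 1.4 to hold at radius $r$ itself. It does not.

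**Theorem 1.5.** *Fix $\delta>0$. For every $n$ and $\epsilon$ there is a connected network of $(\sqrt n/\epsilon)^{O_\delta(1)}$ nodes, each holding zero or one samples, that has a one-round non-signaling $\epsilon$-uniformity tester with $b=O_\delta((\sqrt n/\epsilon)^{1+\delta})$.*

For example, take $\epsilon=n^{-1/10}$ and networks of polynomial size. With disjoint views, non-signaling testers need $b\ge n^{0.7-o(1)}$ (Lemma 5.2). With overlapping views, the optimal exponent is $0.6$, by Theorems 1.3 and 1.5. We do not know whether a classical or quantum tester can obtain this saving. The example shows that causality alone cannot rule it out.

### 1.1 Related Work

The closest earlier results concern the 0-round model, where views are disjoint. For anonymous testers and constant $\epsilon$, a lower bound of $\Omega(\sqrt{n/k}/\log n)$ samples per node appears in [9]. Meir, Minzer and Oshman [14] treated arbitrary decision rules, and proved $\Omega(\sqrt n/(\epsilon^2\log^2k))$ for the AND rule when $k\le2^{c/\epsilon}$. That range excludes constant $\epsilon$ with polynomial $k$. Meir [13] gave testers that count collisions along a prescribed graph of comparisons. The difficulty of amplifying local decisions goes back to [10].

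The non-signaling model was introduced in [4, 11]; see also [7]. A classical tester with overlapping views is a random CNF in the samples. Closeness of likelihoods on all small sets of variables does not in general fool such formulas [2], so a lower bound cannot rest on that alone. Our argument is a second-order analogue of the fact that the pivotal variables of a DNF lie in one satisfied term [6]. The hard distributions are a continuous variant of Paninski's [17].

The proof of Theorem 1.2 is in the spirit of second-moment arguments for spread measures [15]. Theorem 1.5 uses random hashing of the domain [1] and Nisan–Wigderson designs [16]. It also borrows the ideas of large induced matchings in nearly complete graphs [3] and of dual polynomials for OR [18].

## 2 PRELIMINARIES

*Networks and views.* We assume $n,k\ge2$ and $0<\epsilon\le1$. Each node holds a fixed number of samples, possibly zero, and this allocation is part of the network. The samples $X_1,\dots,X_N$ are iid from a distribution $\mu$ on $[n]$. The *view* $S_i\subseteq[N]$ of node $i$ indexes the samples within distance $r$ of $i$. Thus $b=\max_i|S_i|$. We say that $i$ *sees* $u$ if $u\in S_i$.

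*Testers.* An algorithm specifies, for each input $x\in[n]^N$, the distribution of the set $W$ of rejecting nodes. Let $\mathcal U$ be the uniform distribution on $[n]$. The algorithm is an *$\epsilon$-uniformity tester with error $p$* if $\Pr[W\ne\emptyset]\le p$ when $\mu=\mathcal U$, and $\Pr[W\neq\emptyset]\ge1-p$ when $\|\mu-\mathcal U\|_1\ge\epsilon$.

**Definition 1** (Non-signaling). *An algorithm is* non-signaling *if, for every $u\in[N]$, the distribution of $\{i\in W: u\notin S_i\}$ is unchanged when $x_u$ is changed.*

Equivalently, the joint output distribution of any set of nodes depends only on the samples they see. Every classical or quantum $r$-round LOCAL algorithm has this property [4, 11].

*Collisions.* For $S\subseteq[N]$, let $\mathrm{col}(S)$ count the pairs $\{u,v\}\subseteq S$ with $X_u=X_v$. Let $\mathrm{mat}(S)$ be the size of a largest matching of such pairs. Then
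$$\mathsf C=\mathrm E_{\mathcal U}\max_i\mathrm{col}(S_i),\qquad \mathsf M=\mathrm E_{\mathcal U}\max_i\mathrm{mat}(S_i).$$

**Lemma 2.1.** *Under $\mathcal U$, the variance of $\max_i\mathrm{mat}(S_i)$ is at most $2\mathsf M$. Also, $\mathsf M\le\mathsf C\le2\mathsf M^2+5\mathsf M$.*

*Proof.* Fix a matching that attains the maximum. Redrawing one sample lowers the maximum by at most one, and only if the sample belongs to this matching. The variance bound follows from the Efron–Stein inequality, $\mathrm{Var}\,f\le\sum_u\mathrm E(f-f^{(u)})_+^2$, where $f^{(u)}$ is $f$ with sample $u$ redrawn.

A value that appears $2j$ or $2j+1$ times contributes $j$ to $\mathrm{mat}$ and at most $2j^2+j$ to $\mathrm{col}$. Hence $\mathrm{mat}\le\mathrm{col}\le2\,\mathrm{mat}^2+\mathrm{mat}$. Take maxima and expectations. □

## 3 A TESTER FOR EVERY NETWORK

We prove Theorem 1.2. Each node will check a list of matchings, and reject with a small probability for each matching whose pairs all collide. The difficulty is to weight the matchings so that they are nearly independent. We do this by taking small random parts of the matchings that typically occur.

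### 3.1 The Tester

Let $m:=\lfloor\mathsf M/2\rfloor$, $\ell:=\lceil80/\epsilon^2\rceil$ and $\rho:=\ell/m$. By taking $C$ large, we can make $\rho\ell$ smaller than any given constant. By Lemma 2.1 and Chebyshev's inequality, a uniform input has $m$ disjoint collisions in some view with probability at least $1/2$.

Draw a uniform input conditioned on this event, and let $A$ be such a matching of $m$ pairs. For every fixed matching $F$,
$$\Pr[F\subseteq A]\le2n^{-|F|}.\tag{1}$$
Let $\nu$ be the distribution of a uniformly random $\ell$-subset of $A$. It does not depend on the actual samples, so the nodes can compute it in advance.

Assign each $T$ in the support of $\nu$ to one node that sees all of $T$. If all pairs of $T$ collide in the actual input, this node flips a fresh coin and rejects with probability $1-\exp(-n^\ell\nu(T)/3)$. Given the samples, the network accepts with probability $e^{-Z/3}$, where
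$$Z:=n^\ell\sum_T\nu(T)\prod_{\{u,v\}\in T}\mathbf 1[X_u=X_v].$$
Under $\mathcal U$ we have $\mathrm EZ=1$, so the rejection probability is at most $1/3$.

### 3.2 Soundness

Let $\mu$ be $\epsilon$-far from uniform. In the analysis we discount heavy values. Put $g(j):=\min\{1,2/(n\mu(j))\}$, and obtain $Z'\le Z$ by multiplying each indicator $\mathbf 1[X_u=X_v]$ by $g(X_u)$. Let $\chi:=\sum_j\mu(j)^2g(j)$ and $\theta_j:=n\mu(j)$. The $\theta_j$ have average $1$, so
$$n\chi-1=\frac1n\sum_j\min\{(\theta_j-1)^2,1\}\ge\Big(\frac1n\sum_j(1-\theta_j)_+\Big)^2\ge\frac{\epsilon^2}4.$$
Hence $\mathrm EZ'=(n\chi)^\ell\ge20$.

**Lemma 3.1.** $\mathrm E[Z'^2]\le(1+O(\rho\ell))(\mathrm EZ')^2$.

By the lemma and Chebyshev's inequality, $Z\ge10$ with probability at least $9/10$. The network then accepts with probability at most $1/10+e^{-10/3}<1/3$, which proves Theorem 1.2.

*Proof of Lemma 3.1.* Expand $\mathrm E[Z'^2]/(\mathrm EZ')^2$ as an average over independent $T,T'\sim\nu$. The multigraph $T\cup T'$ consists of alternating paths and cycles, where a doubled edge counts as a cycle. A component with $v$ vertices and $e$ edges contributes the factor
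$$\chi^{-e}\sum_j\mu(j)^vg(j)^e.$$
For a single edge this is $1$. Since $\mu(j)g(j)\le2/n$ and $\chi\ge1/n$, it is at most $2^e$ for a path and at most $n2^e$ for a cycle.

Let $h$ count the edges of $T'$ that touch a vertex of $T$, and let $c$ count the cycles. In a component with $e\ge2$, at least a third of the edges are counted by $h$. The product of the factors is therefore at most $8^hn^c$.

Fix $T$. At most $2\ell$ edges of the matching $A$ behind $T'$ touch $T$, and any $j$ edges of $A$ all lie in $T'$ with probability at most $\rho^j$. Expanding $8^h=(1+7)^h$, we get for every matching $F$ on the vertices of $T$,
$$\mathrm E\big[8^h\mathbf 1[F\subseteq T']\big]\le(8\rho)^{|F|}(1+7\rho)^{2\ell}\Pr[F\subseteq A].\tag{2}$$

Now bound $n^c$ by the sum of $n^{|\mathcal K|}$ over all subfamilies $\mathcal K$ of the cycles. There are at most $(2\ell)^f$ possible alternating cycles through $f$ edges of $T$, and each prescribes $f$ edges of $T'$. By (1) and (2),
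$$\mathrm E[8^hn^c]\le e^{14\rho\ell}\big(1+2(e^{s}-1)\big),\qquad s:=\sum_{f\ge1}n\Big(\frac{16\rho\ell}n\Big)^f\le32\rho\ell.$$
This is $1+O(\rho\ell)$. □

## 4 A NON-SIGNALING TESTER WITH SMALL VIEWS

We prove Theorem 1.5. Hashing the domain turns a far distribution into a coin of bias about $\epsilon/\sqrt n$. A bounded polynomial of degree $O(\sqrt n/\epsilon)$ in the empirical mean can detect this bias. We build a network whose acceptance probability follows such a polynomial, with views only slightly larger than its degree.

Fix $\gamma\in(0,1/4]$ with $2\gamma+2H_2(\gamma)\le\delta$, where $H_2$ is binary entropy. Let $d$ be the least odd integer that exceeds both $16\sqrt n/\epsilon$ and a sufficiently large constant depending on $\gamma$. Set
$$N:=d^3,\qquad \ell:=\lfloor(2-2\gamma)\log_2d\rfloor,\qquad\eta:=2^{\ell+1}/N\le2d^{-1-2\gamma}.$$

### 4.1 The Network

Let $g:=\lceil2^{8/\gamma}\rceil$ and $D:=g\ell$. Choose $\ell$-element sets $D_1,\dots,D_N\subseteq[D]$ whose pairwise intersections have size at most $\gamma\ell$. To see that they exist, let each set take one random point from each of $\ell$ groups of size $g$. A given pair fails with probability at most $2^\ell g^{-\gamma\ell}<N^{-2}$.

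There are $N$ *sensors*, each holding one sample, and a sample-free *monitor* for each $y\in\{0,1\}^D$. Give each sensor $u$ a pattern $z_u\in\{0,1\}^{D_u}$. Join $y$ to $u$ if $y|_{D_u}$ is within Hamming distance $\gamma\ell$ of $z_u$. Sensors always accept.

For random patterns, the degree of a fixed monitor is binomial with mean at most
$$b_0:=N2^{-(1-H_2(\gamma))\ell},\qquad\text{where } d\le b_0\le2d^{1+\delta}.$$
It exceeds $6b_0$ with probability at most $2^{-6b_0}<2^{-D}$. We can thus fix the patterns so that every monitor sees at most $6b_0$ samples.

### 4.2 An Algebra of Signed Strategies

Consider real signed measures on sets of monitors. Define the product of the point masses at two sets to be the point mass at their union, and extend bilinearly. This gives a commutative algebra whose unit $1$ is the point mass at $\emptyset$. The total mass and the mass at $\emptyset$ are both multiplicative. So is the map $\pi_u$ that deletes from each set the monitors that see $u$.

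Call a family of signed measures $(P_x)$, indexed by $x\in[-1,1]^N$, *causal* if $\pi_uP_x$ does not depend on $x_u$, for every $u$. Constant families are causal, and so are sums and products of causal families.

We use two probability measures. The first, $\sigma$, is the distribution of $\{y\}$ for a uniformly random monitor $y$. The second, $\tau_x$, is the distribution of the following set.

1. Draw a uniform $\theta\in\{0,1\}^D$, and let $T:=\{u:\theta|_{D_u}=z_u\}$.
2. For each $u\in T$, obtain $y_u$ from $\theta$ by redrawing the coordinates in $D_u$.
3. Include each $y_u$ independently with probability $(1+x_u)/2$.

Write $\bar x:=\frac1N\sum_ux_u$.

**Lemma 4.1.** *The families $\tau_x+\tau_{-x}$ and $\Gamma_x:=\bar x(1-\sigma)+\eta\tau_x$ are causal.*

*Proof.* If $u\notin T$, the experiment does not use $x_u$. Condition on $u\in T$, an event of probability $2^{-\ell}$. For any other $v\in T$, the string $y_v$ differs from $z_u$ on $D_u$ in at most $|D_u\cap D_v|\le\gamma\ell$ places. So $y_v$ sees $u$, and $\pi_u$ deletes it. The remaining string $y_u$ is uniform on $\{0,1\}^D$. Therefore
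$$\pi_u\tau_x=2^{-\ell-1}x_u(\pi_u\sigma-1)+(\text{terms independent of }x_u).$$
The dependence on $x_u$ cancels in both families. □

To isolate $\bar x$ in $\Gamma_x$ we would like to divide by $1-\sigma$. The following series play the role of its negative powers. For a power series $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients.

**Lemma 4.2.** *There are real power series $Q_0,\dots,Q_d$ with $Q_m=(1-z)Q_{m+1}$ for $m<d$, such that for all $m\le d$,*
$$Q_m(0)=1,\qquad Q_m(1)=0,\qquad\|Q_m\|=O_\gamma\big((m+3)^4(m!)^{1+\gamma}\big).$$

*Proof.* Let $a_i:=i^{1+\gamma}$, $\rho_i:=1-1/a_i$ and $f_i(z):=(1-z)/(1-\rho_iz)$. Define
$$F_m:=\prod_{i=m+1}^{d+3}f_i,\qquad Q_m:=F_m\prod_{i=1}^m\frac1{1-\rho_iz}.$$
The identities are immediate. The last product has norm $\prod_{i\le m}a_i=(m!)^{1+\gamma}$, so it remains to bound $\|F_m\|$.

On the unit circle, $|1-\rho_iz|\ge\max\{1/a_i,\ (1+\rho_i)|1-z|/2\}$. Hence
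$$|f_i|\le1+1/a_i,\qquad|f_i|\le a_i|1-z|,\qquad|f_i'|\le\frac4{a_i|1-z|^2}.$$
Differentiate $F_m$ by the product rule. In the term containing $f_i'$, apply the second bound to two undifferentiated factors among $f_{m+1},f_{m+2},f_{m+3}$, and the first bound to the other undifferentiated factors. With $s:=\sum_i1/a_i=O_\gamma(1)$, this gives $|F_m'|\le4se^sa_{m+3}^2$ on the circle. By Cauchy–Schwarz and Parseval, $\|F_m\|\le1+2\max_{|z|=1}|F_m'|=O_\gamma((m+3)^4)$. □

### 4.3 From Signed Strategies to a Tester

Define
$$\psi(y):=\frac{\sin d\alpha}{d\sin\alpha}=\frac1d\sum_{|j|\le(d-1)/2}e^{2\mathrm ij\alpha},\qquad\alpha:=\arcsin(y/2).$$
Since $d$ is odd, this is a polynomial $\sum_{j<d}\psi_jy^j$, with $\psi(0)=1$. On $[-1,1]$,
$$|\psi(y)|\le\min\{1,2/(d|y|)\},\qquad|\psi^{(m)}(y)|\le(4d)^m.\tag{3}$$
For the second bound, note that within distance $s\le1/2$ of $[-1,1]$ in the complex plane we have $|\mathrm{Im}\,\alpha|\le s$, and so $|\psi|\le e^{ds}$. Apply Cauchy's estimate with $s=m/(2d)$, for $1\le m<d$.

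**Lemma 4.3.** *There are a causal family of probability measures $P_x$ and a number $1\le\kappa=O_\gamma(1)$ such that*
$$\kappa P_x(\emptyset)=1+\psi(\bar x)+O(d^{-2\gamma}).$$

*Proof.* The family
$$\Xi_x:=\sum_{j<d}\psi_j\Gamma_x^jQ_j(\sigma)=\sum_{m<d}\frac{\psi^{(m)}(\bar x)}{m!}\eta^m\tau_x^mQ_m(\sigma)$$
is causal by its first expression. The second expression follows from the binomial theorem and $(1-z)^{j-m}Q_j=Q_m$. The total mass of $\Xi_x$ is zero, since $Q_m(1)=0$.

To make it positive, let $Q_m^+$ be $Q_m$ with its coefficients replaced by their absolute values, and put
$$B_x:=\sum_{m<d}\frac{(4d\eta)^m}{m!}(\tau_x+\tau_{-x})^mQ_m^+(\sigma).$$
This family is also causal, and $B_x+\Xi_x$ is nonnegative by (3). Its total mass $\kappa$ does not depend on $x$. Using $m!\le d^m$,
$$1\le\kappa=\sum_{m<d}\frac{(8d\eta)^m}{m!}\|Q_m\|\le O_\gamma(1)\sum_m(m+3)^4(16d^{-\gamma})^m=O_\gamma(1).$$

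Set $P_x:=(B_x+\Xi_x)/\kappa$. Since $\sigma(\emptyset)=0$, both $Q_m(\sigma)$ and $Q_m^+(\sigma)$ have mass $1$ at $\emptyset$. The terms with $m=0$ contribute $1+\psi(\bar x)$ to $\kappa P_x(\emptyset)$. The others contribute $O(d\eta)=O(d^{-2\gamma})$. □

*Proof of Theorem 1.5.* Draw shared uniform signs $\phi\in\{-1,1\}^n$, with average $\bar\phi$. Put $x_u:=(\phi(X_u)-\bar\phi)/2$, and draw the rejecting set from $P_x$. This is a mixture of non-signaling algorithms, so it is non-signaling.

Given $\phi$, the $x_u$ are iid with mean
$$\beta:=\tfrac12\sum_j\phi(j)(\mu(j)-1/n).$$
By (3), $\mathrm E|\psi(\bar x)-\psi(\beta)|\le4d/\sqrt N=4d^{-1/2}$.

If $\mu=\mathcal U$, then $\psi(\beta)=1$. If $\mu$ is $\epsilon$-far, then $\mathrm E\beta^2\ge\epsilon^2/(4n)$ and $\mathrm E\beta^4\le3(\mathrm E\beta^2)^2$. By Paley–Zygmund, $|\beta|\ge\epsilon/(4\sqrt n)$ with probability at least $3/16$, and in that case $\psi(\beta)\le1/2$. So $\mathrm E\psi(\beta)\le1-3/32$. By Lemma 4.3, for large $d$, every far distribution is rejected with probability at least $1/(16\kappa)$ more than $\mathcal U$ is.

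It remains to amplify this gap. Take $s=O(\kappa^2)$ independent copies of the construction. By Chebyshev's inequality there is a threshold $h\in[s]$ such that the rule "at least $h$ copies have a rejecting monitor" has error at most $1/3$.

Replace the monitors by one new monitor for each choice of $h$ old monitors from distinct copies. It is adjacent to all their sensors, and it rejects exactly when all $h$ would reject. Some new monitor then rejects exactly when the threshold is met. The algorithm remains non-signaling, because a new monitor that does not see $u$ depends only on old monitors that do not see $u$.

Finally, add a sample-free node that is adjacent to all monitors and always accepts. The network is connected and has $d^{O_\gamma(1)}$ nodes. Each view has at most $6hb_0=O_\gamma(d^{1+\delta})$ samples. □

## 5 LOWER BOUNDS FOR EVERY NETWORK

We move continuously from $\mathcal U$ to a random far distribution, and bound the rate at which the rejection probability can grow.

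Let $\zeta$ be uniform in $[-1,1]^n$, with average $\bar\zeta$. For $0\le t\le t_0:=120\epsilon\le1/4$, put
$$\mu_t(j):=\frac{1+t(\zeta_j-\bar\zeta)}n\in\Big[\frac1{2n},\frac3{2n}\Big].$$
Let $\mathrm E_t$ denote expectation over $\zeta$, over samples from $\mu_t$, and over the tester. Let $\Phi(t)$ be the resulting rejection probability.

Each of the $\lfloor n/2\rfloor\ge n/3$ differences $|\zeta_{2j-1}-\zeta_{2j}|$ is below $1/20$ with probability at most $1/20$. By Markov's inequality, with probability at least $9/10$, at least half of them are at least $1/20$. In that case $\|\mu_{t_0}-\mathcal U\|_1\ge t_0/120=\epsilon$. A tester with error $p\le1/3$ therefore satisfies
$$\Phi(0)\le p,\qquad\Phi(t_0)\ge0.6.\tag{4}$$

### 5.1 The Growth of the Rejection Probability

For $A\subseteq[N]$, let $I_A(W)$ indicate that some node of $W$ sees no element of $A$. For $u\ne v$, define
$$c_{uv}(W):=I_\emptyset-I_{\{u\}}-I_{\{v\}}+I_{\{u,v\}}.$$
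There are three cases:

- $c_{uv}=1$ if $W\neq\emptyset$ and every node of $W$ sees both $u$ and $v$.
- $c_{uv}=-1$ if every node of $W$ sees $u$ or $v$, but neither sample is seen by all of $W$.
- $c_{uv}=0$ otherwise.

Let $Y:=\max_i\mathrm{col}(S_i)$.

**Lemma 5.1.** *For every non-signaling algorithm,*
$$\Phi'(t)=t\,\mathrm E_t\sum_{u\ne v}c_{uv}(W)H(X_u,X_v),\tag{5}$$
*where $H$ is a symmetric function, determined by $t$ and $\zeta$, that satisfies*
$$\sum_a\mu_t(a)H(a,a')=0,\qquad-\frac4n\le H(a,a')\le2\cdot\mathbf 1[a=a']+\frac2n.$$
*For each $W$, at most $3b^2$ of the coefficients are nonzero. Moreover,*
$$\Phi'(t)\le t\,\mathrm E_t\big[(4Y+10b^2/n)\,\mathbf 1[W\ne\emptyset]\big].\tag{6}$$

*Proof.* Let $R(\theta)$ be the rejection probability under the distribution $a\mapsto(1+\theta_a-\bar\theta)/n$. It is a polynomial in $\theta$. Put $w_j:=(1-\zeta_j^2)/2$. Integration by parts in $\zeta_j$ gives
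$$\Phi'(t)=\sum_j\mathrm E[\zeta_j\,\partial_jR(t\zeta)]=t\sum_j\mathrm E[w_j\,\partial_j^2R(t\zeta)].$$
Differentiating the product measure twice, we obtain
$$\Phi'(t)=t\,\mathrm E_t\sum_{u\ne v}I_\emptyset(W)H(X_u,X_v),$$
where, writing $\bar w$ for the average of the $w_j$,
$$H(a,a'):=\sum_jw_j\frac{(\mathbf 1[a=j]-\frac1n)(\mathbf 1[a'=j]-\frac1n)}{n^2\mu_t(a)\mu_t(a')}=\frac{w_a\mathbf 1[a=a']-(w_a+w_{a'}-\bar w)/n}{n^2\mu_t(a)\mu_t(a')}.$$
The first expression shows that $H$ has mean zero in each argument. The second gives the bounds, since $0\le w_j\le1/2$ and the denominator is at least $1/4$.

By Definition 1, the conditional expectations of $I_{\{u\}}$ and $I_{\{u,v\}}$ given the samples do not depend on $X_u$. Likewise, that of $I_{\{v\}}$ does not depend on $X_v$. The product of each with $H(X_u,X_v)$ thus has mean zero. This proves (5).

Now suppose $W\ne\emptyset$, and fix $i\in W$. Every ordered pair with $c_{uv}=1$ lies inside $S_i$. There are at most $b^2$ such pairs, and they contribute at most $4Y+2b^2/n$ to the sum in (5).

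For each $u$ that some node of $W$ does not see, fix such a node $i(u)$. If $c_{uv}=-1$, then either $u\in S_i$ and $v\in S_{i(u)}$, or the same holds with $u$ and $v$ exchanged. There are at most $2b^2$ such pairs. Each contributes at most $4/n$, because $H\ge-4/n$. This proves (6). □

A collision between samples seen only by different rejecting nodes has coefficient $0$ or $-1$. This is why the bound counts only collisions inside a single view.

*Proof of Theorem 1.1.* Since $\mu_t\le3/(2n)$, we can write $\mathcal U=\frac23\mu_t+\frac13\nu$ for a distribution $\nu$. Keep each sample from $\mu_t$ independently with probability $2/3$, and otherwise redraw it from $\nu$. The result is a uniform input. Each collision in a view attaining $Y$ survives with probability at least $4/9$, so $\mathrm E_tY\le\frac94\mathsf C$. Integrating (6) and using (4),
$$\frac4{15}\le\frac{t_0^2}2\Big(9\mathsf C+\frac{10b^2}n\Big).$$
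If $b\le1$, then $\mathsf C=0$ and the right side is at most $5/32$, a contradiction. So $b\ge2$, and $b^2/n\le4\binom b2/n\le4\mathsf C$. Hence $\mathsf C=\Omega(1/t_0^2)$. □

### 5.2 View Size and Error Probability

*Proof of Theorem 1.3.* We may assume $b\le\sqrt{qn}$, which is at most $n^{2/3}/2$ for large $n$. Set
$$\lambda:=\frac{b^2}n,\quad g:=\lceil3a\rceil+16,\quad m:=\frac{\ln(1/p)}{28t_0^2},\quad j_0:=\Big\lceil\frac mg\Big\rceil,\quad y:=\frac{2e\lambda}{j_0}.$$
Here $m=\Theta(q)$ and $m\ge0.6$. If $y\ge1/2$, then $\lambda=\Omega_a(q)$ and we are done. So assume $y<1/2$, which implies $\lambda\le m$.

Let $\beta:=\sup_{t\le t_0}\mathrm E_t[Y\mathbf 1[Y>m]]$. By (6), $\Phi'(t)\le14mt\,\Phi(t)+4t\beta$. Solving this inequality and using (4),
$$0.6\le\Big(p+\frac{2\beta}{7m}\Big)e^{7mt_0^2}=\Big(p+\frac{2\beta}{7m}\Big)p^{-1/4}.$$
Since $p^{3/4}<0.44$, it follows that $\beta\ge p/3$.

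Next we bound $\beta$ from above. The probability that some view contains $g$ equal samples is at most $kb(2b/n)^{g-1}\le n^{-4}$. Outside this event, $\mathrm{col}(S_i)\le g\cdot\mathrm{mat}(S_i)$ for all $i$. A union bound over matchings gives $\Pr[\mathrm{mat}(S_i)\ge j]\le\lambda^j/j!$. Therefore
$$\beta\le b^2n^{-4}+kg\sum_{j\ge j_0}\frac{j\lambda^j}{j!}\le n^{-2}+2kg\,y^{j_0}.$$
The two bounds give $y^{j_0}\ge p/(12gk)$. Since $p^{1/j_0}\ge p^{g/m}\ge e^{-2g}$, we conclude that $y=\Omega_a(k^{-g/m})$. This is the claim, because $b^2=nj_0y/(2e)$. □

*Remark.* On the $n$-node path with one sample per node and fixed $\epsilon$, the tester of [9] works with $r=n^{1/2-\Omega(\epsilon^2)}$. The union bounds above give $\mathsf C=O(1/\epsilon^2)$ for large $n$, so Theorem 1.1 is tight. On a clique with $c\sqrt n/\epsilon^2$ samples in total, for a small constant $c$ and large $n$, we have $\mathsf M=\Omega(1/\epsilon^4)$ at radius one, and no tester exists [17]. So Theorem 1.2 is tight as well.

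### 5.3 Small Distances

When each sample lies in few views, few rejecting sets contribute to (5). We can then use cancellation within the sum.

We need the following consequence of the moment inequality of Giné, Latała and Zinn [12], combined with decoupling [8]. Let $X,X_1,X_2,\dots$ be iid. Let $g_{uv}=g_{vu}$ be symmetric functions with mean zero in each argument, such that $|g_{uv}|\le A$ and $\sum_{u\ne v}\sup_a\mathrm E\,g_{uv}(a,X)^2\le V^2$. Then for every $\Lambda\ge2$,
$$\Big\|\sum_{u\ne v}g_{uv}(X_u,X_v)\Big\|_{L^\Lambda}=O(\Lambda^{3/2}V+\Lambda^2A).\tag{7}$$

Lemma 5.1 did not use that the views are balls, so it applies to any family of views.

**Lemma 5.2.** *Let $\epsilon\le\epsilon_0$. Consider a non-signaling $\epsilon$-uniformity tester with at most $k$ views of size at most $b$, where each sample lies in at most $\Delta\ge1$ views. With $\Lambda:=2\Delta\ln(k+1)$,*
$$\Lambda^{3/2}b/\sqrt n+\Lambda^2=\Omega(1/\epsilon^2).$$

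*Proof.* If $c_{uv}(W)\ne0$, then every node of $W$ sees $u$ or $v$, so $|W|\le2\Delta$. There are at most $e^\Lambda$ such sets.

Fix one of them, and fix $t$ and $\zeta$. The functions $c_{uv}(W)H$ satisfy the conditions of (7) with $A=3$ and $V=O(b/\sqrt n)$. Indeed, at most $3b^2$ of them are nonzero, and $\mathrm EH(a,X)^2=O(1/n)$.

The expected maximum of $e^\Lambda$ random variables is at most $e$ times their largest $L^\Lambda$ norm. So (5) gives $\Phi'(t)\le t\cdot O(\Lambda^{3/2}b/\sqrt n+\Lambda^2)$. Integrate and apply (4). □

*Proof of Theorem 1.4.* The sparse cover theorem of Awerbuch and Peleg [5] gives clusters of radius $O(r\log k)$ such that every ball of radius $r$ lies in a cluster, and every node lies in $O(\log k)$ clusters. Assign each node to a cluster containing its ball, and discard unused clusters.

Let a cluster see all samples held in it, and let it reject if one of its assigned nodes rejects. This is a non-signaling tester with at most $k$ views and the same error. Lemma 5.2 applies with $\Lambda=O(\log^2k)$. For $\epsilon\le c/\log^2k$ with $c$ small, the term $\Lambda^2$ can be absorbed into the right side. Hence some cluster holds $\Omega(\sqrt n/(\epsilon^2\log^3k))$ samples. □
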